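\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cnt}[1]{\lVert #1\rVert}

\begin{document}

\title{Zero-Error Non-Adaptive Threshold Group Testing without Gap in $O(d\log n)$ Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In threshold group testing without gap, a test is positive exactly when it contains at least $u$ defective items. We study the noiseless non-adaptive problem in which one design must identify every set of $s$ defective items among $n$ items, where $2\le u\le s\le d$ and $s$ is unknown. We give a design with $t=O(d^2\log n+du\log^3n)$ tests and a deterministic decoder that runs in time $O(s\log n)$, with constants independent of $u$. The design is drawn at random once, and with probability at least $1-1/n$ it is correct for all defective sets. The decoder has random access to the outcomes and to the tables defining the design. Its running time is optimal for every threshold when $s\le n^{1-\Omega(1)}$. For $u\le d/\log^2n$ the number of tests is $O(d^2\log n)$. In comparison, the scheme of Bui, Kuribayashi, Cheraghchi and Echizen has $t=O\big((\frac du)^u(\frac d{d-u})^{d-u}d^3\log n\log\frac nd\big)$ tests and decoding time $t\times\poly(d,\log n)$.
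\end{abstract}

\section{Introduction}

Group testing, which began with Dorfman~\cite{dorfman}, asks for a small set of defective items to be found by testing pools of items. In the classical model a single defective item makes a pool positive. In the threshold model of Damaschke~\cite{damaschke}, a pool is positive when it holds at least $u$ defective items. We treat the case without gap, where all other pools are negative. The design is \emph{non-adaptive}, so all pools are fixed in advance. It is also \emph{zero-error}, so it must work for every set of between $u$ and $d$ defective items among $n$.

Two costs matter: the number $t$ of tests and the decoding time. For the classical model, Porat and Rothschild~\cite{pr} constructed designs with $O(d^2\log n)$ tests. Indyk, Ngo and Rudra~\cite{inr} and Ngo, Porat and Rudra~\cite{npr} reached this number with decoding time $\poly(d,\log n)$. Cheraghchi and Nakos~\cite{cn} lowered the time to $O(t+d\log^2(n/d))$.

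For a fixed threshold, Cheraghchi~\cite{cheraghchi} showed that $O(d^2\log d\log(n/d))$ tests suffice, and that $\Omega(d^2\log n/\log d)$ are needed for large $n$. D'yachkov et al.~\cite{dyachkov} obtained $O(d^2\log n)$ tests. The constants in both upper bounds grow at least exponentially with $u$. De Marco et al.~\cite{demarco} used fewer tests for large $u$ when there are exactly $d$ defective items. These works give no fast decoder.

Let $\alpha=(d/u)^u(d/(d-u))^{d-u}$, which is at least $\binom du$. Chen and Fu~\cite{chenfu} decode $O(\alpha d\log(n/d))$ tests in time $O(n^u\log n)$. Bui et al.~\cite{bkce} removed the polynomial dependence on $n$. Their scheme has $O(\alpha d^3\log n\log(n/d))$ tests and decoding time $t\times\poly(d,\log n)$. Both costs were reduced in~\cite{bkce2}, and by Bui, Chee and Vu~\cite{bcv} for exactly $d$ defective items, but the decoding time remains at least cubic in $d$. Stochastic versions, in which decoding may fail, are studied in~\cite{chan,reisizadeh,hmr,cojaoghlan}.

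\textit{\textbf{Contributions:}} For all $2\le u\le d\le n$ we give a noiseless zero-error scheme with
\[
t=O(d^2\log n+du\log^3n)\quad\text{tests and decoding time}\quad O(s\log n),
\]
where $s\in[u,d]$ is the actual number of defective items (Theorem~\ref{thm:main}). The decoder is deterministic. It reads only $O(s\log n)$ of the outcomes and chooses them as it goes. Any deterministic decoder must read $s\log_2(n/s)$ outcomes in the worst case, so the time is optimal when $s\le n^{1-\Omega(1)}$. When $u\le d/\log^2n$, the number of tests is $O(d^2\log n)$. To our knowledge this number was previously available only for fixed $u$ and without a fast decoder. In this range it is also below the number of tests of the randomized scheme of~\cite{bkce}, which is allowed to err. Table~\ref{tbl} gives a comparison.

The result has three limitations. First, the construction is randomized and its constants are large. Second, the time bound assumes constant-time access to tables of random maps. Corollary~\ref{cor:short} replaces the tables by $\poly(d,\log n)$ bits, with decoding time $s^2\poly(\log n)$. Third, when $d$ is very small compared with $\log n$, the term $du\log^3n$ exceeds the test counts of earlier schemes.

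Several ideas come from earlier work. Adding $u-1$ defective items to a pool to imitate a classical test is due to Damaschke~\cite{damaschke}, and non-adaptive forms of this appear in~\cite{cheraghchi,bcv}. Testing a set together with its complement is taken from~\cite{bkce}, and our certificates resemble the singleton checks of~\cite{grotesque}. Sliding a boundary until a count is exact goes back to Knuth~\cite{knuth}. Finding a short list and then filtering it follows~\cite{inr,npr}, and growing the list bit by bit follows~\cite{cn,ps}. What we add is a way to certify that a pool lies exactly at the threshold, and a way to move a pool to the threshold using defective items already found. We also give an amortized analysis that bounds all wasted work of the decoder by $O(s\log n)$.

\begin{table*}[ht]
\caption{Zero-error schemes. A dash means that no fast decoder is given. The bound of~\cite{bkce2} is stated for all $u$, but uses a construction that~\cite{cheraghchi} analyses for fixed $u$.}
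\label{tbl}
\centering
\scalebox{0.85}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Defectives & Threshold & Number of tests $t$ & Decoding time\\
\hline
Cheraghchi~\cite{cheraghchi} & $\le d$ & fixed & $O(d^2\log d\log\frac nd)$ & --\\
D'yachkov et al.~\cite{dyachkov} & $\le d$ & fixed & $O(d^2\log n)$ & --\\
Chen and Fu~\cite{chenfu} & $\le d$ & any & $O(\alpha d\log\frac nd)$ & $O(n^u\log n)$\\
Bui et al.~\cite{bkce} & $\le d$ & any & $O(\alpha d^3\log n\log\frac nd)$ & $t\times\poly(d,\log n)$\\
Bui et al.~\cite{bkce2} & $\le d$ & fixed & $O(d^4\log^3n)$ & $\poly(d,\log n)$\\
Bui, Chee and Vu~\cite{bcv} & $d$ & fixed & $O(d^3\log^2n\log\frac nd)$ & $O(t+d^2\log n\log^3\frac nd)$\\
\hline
\textbf{Theorem~\ref{thm:main}} & $s\le d$ & $2\le u\le d$ & $O(d^2\log n+du\log^3n)$ & $O(s\log n)$\\
\textbf{Theorem~\ref{thm:main}} & $s\le d$ & $2\le u\le d/\log^2n$ & $O(d^2\log n)$ & $O(s\log n)$\\
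\hline
\end{tabular}}
\end{table*}

\section{Preliminaries}

We use the following notation.
\begin{enumerate}
\item $[n]$ is the set of items and $\nu=\lceil\log_2n\rceil$. Item $x$ is named by the $\nu$-bit expansion of $x-1$.
\item $S$ is the defective set, $s=|S|$, and $\cnt X=|X\cap S|$ for $X\subseteq[n]$. The symbol $[i\in S]$ is $1$ if $i\in S$ and $0$ otherwise.
\item A \emph{random map} has independent uniform values. The elements of its range are \emph{bins}, and the set of items sent to one bin is a \emph{block}.
\item An item of a set $X$ is \emph{crowded in $X$} under a map if another item of $X$ has the same value.
\end{enumerate}

\subsection{Problem definition}

Let $2\le u\le d\le n$. Each row of a $t\times n$ binary matrix $\cT$ describes a set $X\subseteq[n]$, whose test is positive if $\cnt X\ge u$ and negative otherwise. The decoder must return $S$ from the outcomes whenever $u\le s\le d$. The assumption $s\ge u$ is necessary, since otherwise all tests are negative.

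Time is measured on a word RAM with words of $O(\log n)$ bits. Reading one outcome costs one step, and so does reading one value of a map used to define $\cT$. All implied constants are absolute.

\subsection{Probabilistic tools}

We use the Chernoff bound in the following form. If $Y$ is stochastically dominated by a binomial variable of mean at most $\mu$, then $\Pr[Y\ge2\mu]\le\ee^{-\mu/3}$.

\begin{lemma}\label{lem:lucky}
Let $G$ be a set of at least $\beta M$ out of $M$ bins, and let $X$ be a set of $k\le\beta M/16$ items. Under a map, call an item of $X$ \emph{lucky} if it lands in $G$ and is not crowded in $X$. For $z$ independent random maps, the total number of lucky items is at least $\beta kz/4$, except with probability $\ee^{-\beta kz/5}$.
\end{lemma}

\begin{proof}
Place the items one at a time, map after map, and let $Y$ be the current number of lucky items. With probability at least $15\beta/16$, the next item enters an empty bin of $G$ and $Y$ grows by one. With probability at most $\beta/16$, it enters an occupied bin and $Y$ drops by at most one. Otherwise $Y$ is unchanged. Each placement therefore multiplies $\mathbb E[2^{-Y}]$ by at most $1-\frac{15\beta}{32}+\frac{\beta}{16}\le\ee^{-2\beta/5}$. By Markov's inequality, the probability in question is at most $2^{\beta kz/4}\ee^{-2\beta kz/5}\le\ee^{-\beta kz/5}$.
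\end{proof}

\begin{lemma}\label{lem:trials}
Consider a sequence of trials. Each has a weight $a\ge1$ determined by the past and, given the past, fails with probability at most $\ee^{-\beta a}$. Let $W$ be the total weight of the failed trials so far, and $P$ the number of successful ones. For every $H>0$, with probability at least $1-\ee^{-H}$ we have $W\le C_\beta(H+P)$ at all times, where $C_\beta$ depends only on $\beta>0$.
\end{lemma}

\begin{proof}
Put $\lambda=1-\ee^{-\beta/2}$. In expectation, a trial multiplies $\ee^{\beta W/2}\lambda^P$ by at most $\ee^{-\beta a/2}+\lambda\le1$. This quantity is thus a nonnegative supermartingale starting at $1$. It ever exceeds $\ee^H$ with probability at most $\ee^{-H}$.
\end{proof}

\section{Proposed scheme}

We design an adaptive algorithm whose possible queries all lie in a small family, and we test the whole family in advance. The algorithm verifies every conclusion it draws, so a bad choice of the random maps can cost time but cannot cause a wrong answer. For a fixed $S$, the probability of wasting more than $O(s\log n)$ steps is small enough for a union bound over all $S$.

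The algorithm first finds pools that are one defective item short of the threshold. It uses them to imitate classical tests, which gives a list of $O(s)$ items containing $S$ and settles most of that list. Each remaining item may be hidden behind defective items that are already known. The algorithm cancels their contribution by adding or removing a known number of other defective items.

\subsection{Instances}

The test on $[n]\setminus X$ is negative if and only if $\cnt X\ge s-u+1$. By complementing the pools and negating the outcomes, we can therefore test with threshold $s-u+1$.

The design is a union of independent \emph{instances}. There is a \emph{direct} instance for each power of two $m$ with $2\le m<2d$, and its threshold is $\theta=u$. For each such $m<4u$ there is also a \emph{complemented} instance, whose threshold is $\theta=s-u+1$. The decoder is not given this value. Within an instance, ``$X$ is positive'' means $\cnt X\ge\theta$. We always have $1\le\theta\le s$. Let $\tau$ be the power of two with $\theta\le\tau<2\theta$.

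An instance is \emph{right} for $S$ if
\[
m/2<s\le m\qquad\text{and}\qquad\theta\le\min\{u,(s+1)/2\}.
\]
A right instance always exists: a direct one if $s\ge2u-1$, and a complemented one otherwise. From now on we describe a single instance, with the parameters
\[
\rho=2^{13},\quad q=\rho m,\quad \gamma=\frac1{8\rho},\quad \zeta=2^{-30},\quad \eta=\frac{\zeta}{32},\quad c=2^{32},\quad D=D_0\nu .
\]
Here $D_0$ is a large absolute constant.

\subsection{When a pool is one item short of the threshold}

A pair $(A,C)$ of disjoint sets is a \emph{candidate} if $A$ is negative and $A\cup C$ is positive. It is \emph{exact} if $\cnt C=1$, in which case $\cnt A=\theta-1$. For an exact candidate and any set $B$,
\begin{equation}\label{eq:empty}
\cnt B=0\iff A\cup B\text{ is negative and }(A\cup C)\setminus B\text{ is positive}.
\end{equation}
Indeed, a defective item in $B\setminus A$ violates the first condition, and one in $B\cap A$ violates the second.

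For $\psi:[n]\to[8]$, put $C_a=C\cap\psi^{-1}(a)$. The candidate \emph{passes} $\psi$ if, for some $a$, the set $A\cup C_a$ is positive and $A\cup(C\setminus C_a)$ is negative. Sixteen tests decide this.

Fix maps $\phi_1,\dots,\phi_\ell:[n]\to[8]$ with $\ell=O(\nu)$ such that any two items agree under at most $\ell/4$ of them. The Gilbert--Varshamov bound provides such a code, even a linear one. To \emph{certify} a candidate, we try $\nu$ random maps $\psi$ and then $\phi_1,\dots,\phi_\ell$. We reject at the first map that is not passed, and accept if all are passed.

\begin{lemma}\label{lem:cert}
A candidate is accepted if and only if it is exact. In that case the outcomes reveal $\phi_1(x),\dots,\phi_\ell(x)$ for the defective item $x\in C$. A candidate that is not exact passes a random map with probability at most $1/2$.
\end{lemma}

\begin{proof}
An exact candidate passes every $\psi$, with $a=\psi(x)$ and no other $a$. Now let $b=\cnt C\ge2$. If the candidate passes $\psi$, then $\cnt{C_a}\ge(b+1)/2$ for some $a$. The fraction of pairs in $C\cap S$ on which $\psi$ agrees is then at least $(b+1)/(4b)>1/4$. For random $\psi$ this fraction has mean $1/8$, which gives the probability bound. Its average over $\phi_1,\dots,\phi_\ell$ is at most $1/4$, so one of these maps is not passed.
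\end{proof}

\subsection{Anchors and rulers}

Take random maps $h_y:[n]\to\Z_q$, one for each \emph{seed} $y\in[D]$. We call their bins \emph{cells}. Seed $y$ is \emph{good for $X$} if at most $m/256$ items are crowded in $X$ under $h_y$.

For integers $l\le r\le l+q$, the \emph{arc} $A_y(l,r)$ consists of the items in cells $l,\dots,r-1$ modulo $q$. It is \emph{short} if $r-l\le128\rho u$. Put $R=\min\{q,8\rho u\}$.

\begin{definition}
A pair $(l,r)$ with $0\le l<q$ and $0\le r-l<R$ is an \emph{anchor} of seed $y$, with \emph{start} $l$, if $(A_y(l,r),A_y(r,r+1))$ is an exact candidate.
\end{definition}

Each start $l$ has at most one $r<l+R$ for which this pair of arcs is a candidate. All candidates of one seed can be found in $O(q)$ steps, as follows. For $l=0,\dots,q-1$, raise $r$ to at least $l$, and then increase $r$ while $r-l<R$ and $A_y(l,r+1)$ is negative. The arc $A_y(l,r)$ stays negative, and $r$ never decreases. We call this a \emph{scan}.

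The decoder will hold a list $L\supseteq S$ and a set $U\subseteq L$ of \emph{unresolved} items. It will know $F=S\setminus U$. For a power of two $v\ge1$, put
\[
w_v=2^{10}\rho v,\qquad N_v=q/w_v=m/(2^{10}v).
\]
When $w_v\le q$, the \emph{$v$-windows} are the intervals $[bw_v,(b+1)w_v)$ for $0\le b<N_v$.

\begin{definition}
A position $l$ is a \emph{$v$-ruler} of seed $y$ if $A_y(l,l+w_v)$ contains no item of $U$ and at least $8v$ items of $F$, and at most $v$ of the first $8v$ of these items, in the order of their cells, are crowded in $L$.
\end{definition}

\begin{lemma}\label{lem:many}
Suppose that the instance is right, $L\supseteq S$, and $y$ is good for $L$. Call an anchor $(l,r)$ \emph{visible} if cell $r$ contains exactly one item of $L$.
\begin{enumerate}
\item[(a)] More than $m/3$ starts have a visible anchor. If $|U|\theta\le\zeta m$, then one of these anchors has $A_y(l,r)\cap U=\emptyset$.
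\item[(b)] Let $U\ne\emptyset$ and $|U|v\le\zeta m$. Then at least $7m/16$ positions in $[0,q)$ are $v$-rulers. At least $m/5$ starts have a visible anchor $(l,r)$ for which both $l$ and $r$ are $v$-rulers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\le p_1\le\dots\le p_s<q$ be the cells of the defective items, and extend the sequence by $p_{j+s}=p_j+q$. For every $a\ge0$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^s(p_{j+a}-p_j)=aq .
\end{equation}
Call an index \emph{single} if its item is not crowded in $L$. At most $m/256<s/128$ indices in a period are not single. Distinct single indices have distinct values $p_j$.

(a) By~\eqref{eq:sum}, fewer than $s/4$ indices $j\in[s]$ have $p_{j+\theta-1}-p_j\ge4\theta q/s$. Note that $4\theta q/s<8\rho u$. Let $J$ consist of the remaining $j\in[s]$ for which both $j$ and $j+\theta-1$ are single. Then
\[
|J|\ge\left(1-\tfrac14-\tfrac1{64}\right)s\ge0.73s>m/3 .
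\]
For $j\in J$ we have $p_{j+\theta-1}<p_j+q$, and $(p_j,p_{j+\theta-1})$ is a visible anchor. An item lies in $A_y(p_j,p_{j+\theta-1})$ for at most $\theta-1$ indices $j\in J$. The second claim follows because $\zeta m<|J|$.

(b) Here $|U|w_v\le m/128<s/64$. We discard four kinds of indices $j\in[s]$:
\begin{itemize}
\item those that are not single, at most $s/128$;
\item single ones for which $A_y(p_j,p_j+w_v)$ meets $U$, at most $|U|w_v<s/64$;
\item those with $p_{j+8v-1}-p_j\ge w_v$, at most $8vq/w_v<s/64$ by~\eqref{eq:sum};
\item those for which more than $v$ of $j,\dots,j+8v-1$ are not single, at most $8\cdot s/128$.
\end{itemize}
Fewer than $s/8$ indices are discarded, and $p_j$ is a $v$-ruler for every other $j$. This gives $7s/8\ge7m/16$ rulers. For at least $0.73s-s/4\ge m/5$ indices $j\in J$, neither $j$ nor $j+\theta-1$ is discarded modulo $s$.
\end{proof}

The next lemma shows how rulers cancel the known defective items of a block. Its time bounds assume that the decoder has listed $B\cap F$ and the first $8v$ items of $F$ on each ruler.

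\begin{lemma}\label{lem:resolve}
Let $B\cap U=\{i\}$ and $|B\cap F|\le v$.
\begin{enumerate}
\item[(a)] Let $(l_0,r_0)$ be an anchor such that $l_0$ and $r_0$ are $v$-rulers. In $O(v)$ steps the decoder either gives up or finds a short arc $A=A_y(l,r)$, with $l_0\le l\le l_0+w_v$, such that one of the tests $A\cup B$ and $A\setminus B$ tells whether $i\in S$. It does not give up if the instance is right and $16v<\theta$.
\item[(b)] Let $l_0$ be a $v$-ruler. Suppose that $\theta$ is known and $|B\cap F|<\theta\le v$. In $O(v)$ steps the decoder finds $l_0\le l\le r\le l_0+w_v$ such that $B\cup A_y(l,r)$ is positive if and only if $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a ruler $p$, put $f_p(x)=|(A_y(p,x)\cap F)\setminus B|$. The \emph{marks} of the ruler are $p$ itself and the positions just after the cells of the uncrowded items among its first $8v$ items of $F$.

At least $7v$ of these $8v$ items lie outside $B$. If the $a$th item outside $B$ is not crowded, then $f_p$ equals $a$ at its mark. So, at the marks, $f_p$ takes all but at most $v$ of the values $0,\dots,7v$. For $|\delta|\le2v$, more than $5v$ pairs of values in this range differ by $\delta$. Hence, for any rulers $p$ and $p'$, there are marks $l$ of $p$ and $r$ of $p'$ with $f_{p'}(r)-f_p(l)=\delta$. They can be found in $O(v)$ steps.

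(a) Write $A_0=A_y(l_0,r_0)$. Choose marks $l$ of $l_0$ and $r$ of $r_0$ with $f_{r_0}(r)-f_{l_0}(l)=\delta$, where
\[
\delta=\begin{cases}-|(B\cap F)\setminus A_0|&\text{if }i\notin A_0,\\ |B\cap F\cap A_0|+1&\text{if }i\in A_0.\end{cases}
\]
Give up unless $l\le r_0$, $r\le l_0+q$, and $A=A_y(l,r)$ is short. The arc $A$ arises from $A_0$ by removing $A_y(l_0,l)$ and adding $A_y(r_0,r)$, and neither of these meets $U$. Since $\cnt{A_0}=\theta-1$, we get
\begin{align*}
\cnt{A\cup B}&=\cnt{A_0\cup B}+\delta=\theta-1+[i\in S]&&\text{if }i\notin A_0,\\
\cnt{A\setminus B}&=\cnt{A_0\setminus B}+\delta=\theta-[i\in S]&&\text{if }i\in A_0 .
\end{align*}
In both cases the outcome decides $i$.

Suppose that the instance is right and $16v<\theta$. Then $A_0$ has $\theta-1\ge8v$ defective items, and its complement has $s-\theta+1\ge8v$. So $l\le r_0$ and $r\le l_0+q$. Also $r-l<R+w_v\le72\rho u$, so $A$ is short.

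(b) Take $p=p'=l_0$ and $\delta=\theta-1-|B\cap F|\ge0$. Since $f_{l_0}$ is nondecreasing, we may take $l\le r$. Then $\cnt{B\cup A_y(l,r)}=\theta-1+[i\in S]$.
\end{proof}

\subsection{Encoding procedure}

An instance consists of five groups of tests. All random maps are independent, and a \emph{batch} is a sequence of $D$ random maps.

\begin{enumerate}
\item[T1.] For each seed $y$ and start $l$, test all short arcs $A_y(l,r)$. Add the certification tests of $(A_y(l,r),A_y(r,r+1))$ for $l\le r<l+R$, using $\nu$ random maps reserved for $(y,l)$.

\item[T2.] For each level $j\in[\nu]$, take a batch of maps $\{0,1\}^j\to\Z_q\times[c]$, applied to the first $j$ bits of an item's name. Take one extra batch at level $\nu$. For the block $B$ of a bin $(l,a)$, test $A\cup B$ and $A\setminus B$ for all seeds $y$ and all short arcs $A=A_y(l,r)$.

\item[T3.] For each power of two $\kappa$ with $1\le\kappa\le\eta m$, put $v=\eta m/\kappa$ and take $16/\gamma$ batches of maps $[n]\to\Z_{N_v}\times[c]$. We say that these batches have \emph{scale} $\kappa$. For the block $B$ of a bin $(b,a)$, test $A\cup B$ and $A\setminus B$ for all seeds $y$ and all short arcs $A=A_y(l,r)$ with $bw_v\le l<(b+2)w_v$.

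\item[T4.] For each possible value of $\tau$ with $2\le\tau\le\zeta m$, each seed $y$ and each $\tau$-window $b$, take a random map $g_{y,b}:[n]\to[cN_\tau]$. For each of its blocks $B$, test $B\cup A_y(l,r)$ for $bw_\tau\le l\le r\le(b+2)w_\tau$. This includes $B$ itself. A direct instance has at most one such $\tau$, since $\theta=u$ is known. A complemented instance uses all powers of two in the range.

\item[T5.] In a complemented instance, take $Dm$ random maps $[n]\to[cm]$. For each block $B$, test $B$ and add the certification tests of $(\emptyset,B)$, using $\nu$ random maps reserved for that block.
\end{enumerate}

\begin{lemma}\label{lem:props}
If $D_0$ is large enough, then with probability at least $1-1/(2n)$ every instance has the following properties.
\begin{enumerate}
\item[P1.] For every $X\subseteq[n]$ with $|X|\le2m$, at least half of the seeds are good for $X$.
\item[P2.] Take any batch of scale $\kappa$, any $X\subseteq[n]$ of size $k\in(\kappa/2,\kappa]$, and any set of at least $\gamma N_v$ windows. Let $G$ consist of the bins $(b,a)$ with $b$ in this set. Then at least $\gamma D/8$ maps of the batch make at least $\gamma k/8$ items of $X$ lucky.
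\item[P3.] For each $\tau$, any two items agree under at most $2D/c$ of the maps $g_{y,b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For P1, place the items of $X$ one at a time under all seeds. The number of placements into an occupied cell is dominated by a binomial variable of mean $4mD/\rho$. It is below $8mD/\rho$ except with probability $\ee^{-4mD/(3\rho)}$. The total number of crowded items is at most twice this number, hence at most $mD/512$, and this gives P1 for $X$. There are at most $n^{2m+1}$ sets $X$.

For P2, Lemma~\ref{lem:lucky} applies because $N_v\ge\kappa$. It gives at least $\gamma kD/4$ lucky items in total, except with probability $\ee^{-\gamma kD/5}$. Each map has at most $k$ lucky items, so the claim follows. There are at most $n^k2^{N_v}$ choices of $X$ and $G$, and $N_v=O(k)$.

For P3, the number of agreements of a pair is binomial with mean $D/c$. It exceeds $2D/c$ with probability at most $\ee^{-D/(3c)}$.

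The number of instances, batches, sizes $k$, values $\tau$ and pairs of items is polynomial in $n$. A union bound completes the proof.
\end{proof}

\subsection{The decoding procedure}

The decoder runs the instances in increasing order of $m$ and returns the first output. A run is abandoned if it cannot carry out an instruction, for example because it has no unused map left. It is also abandoned after $C_0m\nu$ steps, for a large constant $C_0$.

To \emph{resolve} an item is to determine its status, remove it from $U$, and add it to $F$ if it is defective. Once $U$ has been defined, the run outputs $F$ as soon as $U$ is empty. We write $k=|U|$.

\smallskip\noindent\textit{Step 1 (anchors).} Scan every seed. Whenever a candidate has a start that is not yet \emph{served}, certify it. If it is accepted, store it and declare its start served.

By~\eqref{eq:empty}, the decoder can now tell in $O(1)$ steps whether a block of T2 contains a defective item, provided that its bin $(l,a)$ has a served $l$. We call such bins served as well.

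\smallskip\noindent\textit{Step 2 (a short list).} Begin with the list containing only the empty string. For $j=1,\dots,\nu$, replace each string by its two one-bit extensions. While the list has more than $2m$ strings, take the next map of level $j$, and delete each string whose bin is served and whose block has no defective item.

Let $L$ be the set of items named in the final list. This set is not changed afterwards. Put $U=L$ and $F=\emptyset$.

\smallskip\noindent\textit{Step 3 (most of the list).} While $k>\eta m$, take the next map of the extra batch. Resolve each $i\in U$ that has a served bin and is the only item of $L$ in its block.

\smallskip\noindent\textit{Step 4 (anchors with rulers).} Find a seed $y$ that is good for $L$, and scan it. Keep the candidates $(l,r)$ whose cell $r$ contains exactly one item of $L$. These are the visible anchors. Then repeat the following stage.
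\begin{enumerate}
\item If a visible anchor has $A_y(l,r)\cap U=\emptyset$, compute $\theta=|A_y(l,r)\cap F|+1$ and $\tau$. If also $k\tau\le\zeta m$, go to Step 5.
\item Let $\kappa$ be the power of two with $\kappa/2<k\le\kappa$, and put $v=\eta m/\kappa$. Call a $v$-window \emph{usable} if it contains the start of a visible anchor whose two ends are $v$-rulers. Let $G$ be the set of bins $(b,a)$ with $b$ usable.
\item Go through an unused batch of scale $\kappa$. Evaluate each map on $U$, and skip it if fewer than $\gamma k/8$ items are lucky for $G$. Otherwise evaluate it on $F$. If at least $\gamma k/16$ lucky items have blocks with $|B\cap F|\le v$, resolve these items by Lemma~\ref{lem:resolve}(a) and end the stage. If not, go on to the next map.
\end{enumerate}

\smallskip\noindent\textit{Step 5 (the last items).} Suppose first that $\theta\ge2$. List the pairs $(y,b)$ such that the $\tau$-window $b$ contains a $\tau$-ruler of seed $y$. A ruler remains a ruler as $U$ shrinks. Process the listed pairs in order, as follows.
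\begin{enumerate}
\item Evaluate $g_{y,b}$ on $U$. If fewer than $k/4$ items are uncrowded in $U$, skip the pair. This is a \emph{skip of type I}.
\item Read the tests $B$ for the blocks of the uncrowded items. If fewer than $k/8$ are negative, skip the pair. This is a \emph{skip of type II}.
\item Evaluate $g_{y,b}$ on $F$. Resolve the uncrowded items with negative blocks by Lemma~\ref{lem:resolve}(b), with $v=\tau$.
\end{enumerate}

Suppose instead that $\theta=1$, which can happen only in a complemented instance. Go through the maps of T5, and consider each block $B$ that meets $U$. If $B$ is negative, resolve its unresolved items as non-defective. Otherwise certify $(\emptyset,B)$. If it is accepted, resolve the unresolved items of $B$ by comparing their codewords with the revealed one.

\subsection{Correctness of the decoding procedure}

\begin{lemma}\label{lem:sound}
For every choice of the random maps and every instance, right or not, a run that is not abandoned outputs $S$.
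\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cert}, Step 1 stores only anchors. By~\eqref{eq:empty}, Step 2 never deletes a prefix of a defective item, so $L\supseteq S$. We show that $F=S\setminus U$ is maintained from then on.

In Step 3, an item $i$ is resolved only if its block satisfies $B\cap S\subseteq\{i\}$, and then~\eqref{eq:empty} gives its status. In Step 4, the last cell of a kept candidate has at most one defective item, so the candidate is exact. In particular, any computed value of $\theta$ is correct, and Lemma~\ref{lem:resolve}(a) applies. In Step 5 with $\theta\ge2$, a negative block has $|B\cap F|<\theta\le\tau$, so Lemma~\ref{lem:resolve}(b) applies. The case $\theta=1$ follows from Lemma~\ref{lem:cert}. When $U$ is empty, we have $F=S$.
\end{proof}

\subsection{The decoding complexity}

\begin{lemma}\label{lem:time}
Let $D_0$, and then $C_0$, be large enough. Fix $S$, an instance that is right for $S$, and maps $h_y$ satisfying P1. Put $H=10m\nu$. The probability, over the other maps, that P2 and P3 hold and the run is abandoned is at most $7\ee^{-H}$.
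\end{lemma}

\begin{proof}
We ignore the limit of $C_0m\nu$ steps, and show that the run ends with an output within $O(m\nu)$ steps.

Expose the values of the random maps as they are needed. An outcome depends only on the values at defective items, and each map other than the $h_y$ and $\phi_j$ is used on one occasion only. We apply Lemma~\ref{lem:trials} to seven sequences of trials, numbered (i) to (vii) below, and assume that its conclusion holds for all of them. We also assume P2 and P3. The bounds used to show that the run has enough maps will not depend on $D_0$.

Arrays indexed by bins are allocated once and cleaned after each use. Thus a set can be grouped by a map in time proportional to its size.

\smallskip\noindent\textit{Certification.} Regard each random map tried on a non-exact candidate as a trial (i) of weight $1$, which fails if the map is passed. By Lemma~\ref{lem:cert}, it fails with probability at most $1/2$. Each certification has at most one successful trial. A non-exact candidate reaches the maps $\phi_j$ only after $\nu$ failed trials, which pay for the remaining $O(\nu)$ steps. So if there are $Q$ certifications, the rejected ones cost $O(H+Q)$ in total. An accepted one costs $O(\nu)$.

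\smallskip\noindent\textit{Step 1.} The scans cost $O(qD)$. There are at most $qD$ certifications, and at most $q$ are accepted. The step therefore costs $O(m\nu)$. By P1 and Lemma~\ref{lem:many}(a) with $L=S$, more than $m/3$ starts are served. So more than a fraction $1/(3\rho)$ of the $cq$ bins are served, and a fraction at least $\gamma$ remains after any $2m$ bins are removed.

\smallskip\noindent\textit{Step 2.} When a map is used, the list has at most $4m$ strings, and more than $m$ of them are not prefixes of defective items. Expose the map at the prefixes of defective items, and let $G$ be the set of served bins that these prefixes miss. By Lemma~\ref{lem:lucky}, at least $\gamma m/4$ strings are deleted, except with probability $\ee^{-\gamma m/5}$.

This is a trial (ii) of weight $m$. Each level has $O(1)$ successes. Hence the number of failures over all levels together is $O((H+\nu)/m)=O(\nu)$. For large $D_0$ no batch runs out, and the step costs $O(m\nu)$.

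\smallskip\noindent\textit{Step 3.} Expose the map on $L\setminus U$, and let $G$ be the set of served bins that this set misses. Every lucky item of $U$ is resolved. So at least $\gamma k/4$ items are resolved, except with probability $\ee^{-\gamma k/5}$. This is a trial (iii) of weight $k>\eta m$. There are $O(1)$ successes and hence $O(\nu)$ failures. The batch does not run out, and the step costs $O(m\nu)$.

\smallskip\noindent\textit{Step 4.} By P1 a good seed exists, and it is found in $O(mD)$ steps. By Lemma~\ref{lem:many}(a), the run moves to Step 5 as soon as $k\tau\le\zeta m$. Whenever it continues with a stage, we therefore have
\[
v\le\eta m/k<\tau/32<\theta/16,
\]
so the procedure of Lemma~\ref{lem:resolve}(a) never gives up. Since $kv\le\zeta m$, Lemma~\ref{lem:many}(b) shows that at least $m/(5w_v)\ge\gamma N_v$ windows are usable. By P2, at least $\gamma D/8$ maps of the batch qualify for evaluation on $F$.

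Regard each evaluation on $F$ as a trial (iv) of weight $m$, which fails if it does not end the stage. After a failure, more than $\gamma k/16$ lucky items have more than $v$ items of $F$ in their blocks. Then at least $\gamma kv/16\ge\gamma\eta m/32$ items of $F$ lie in bins occupied by $U$. Given the values on $U$, the number of such items is binomial with mean at most
\[
\frac{m\kappa}{cN_v}=\frac{2^{10}\eta m}{c}=\frac{\gamma\eta m}{64}.
\]
A failure thus has probability at most $\ee^{-\gamma\eta m/192}$.

Each success multiplies $k$ by at most $1-\gamma/16$. Hence there are at most $16/\gamma$ stages at each scale and $O(\nu)$ stages in all. It follows that there are $O(\nu)$ failures in all. This is less than $\gamma D/8$ for large $D_0$, so every stage ends.

In each stage, the rulers and usable windows are found in $O(m)$ steps by sorting $L$ by cells and taking prefix sums. The evaluations on $U$ cost $O(kD)$ per stage, and the values of $k$ sum to $O(m)$. Each of the $O(\nu)$ evaluations on $F$ costs $O(m)$. Resolving items costs $O(kv)=O(m)$ per stage. The step therefore costs $O(m\nu)$.

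\smallskip\noindent\textit{Step 5, $\theta\ge2$.} Write $N=N_\tau$. On entry, $k\le\zeta m/\tau\le N$. Listing the pairs takes $O(m)$ steps per seed. By P1 and Lemma~\ref{lem:many}(b), their number is at least
\[
\frac D2\cdot\frac{7m}{16w_\tau}\ge\gamma ND .
\]
A pair that is not skipped multiplies $k$ by at most $7/8$. So there are $O(\nu)$ such pairs, each costing $O(m+k\tau)=O(m)$. The successive values of $k$ sum to at most $8N$.

A skip of type I requires at least $3k/8$ pairs of items of $U$ to agree under $g_{y,b}$. By P3, while $U$ is unchanged there are at most $\frac{k^2}{2}\cdot\frac{2D}{c}\cdot\frac{8}{3k}\le3kD/c$ such skips. Their total number is at most $24ND/c\le\gamma ND/2$.

To bound their cost, regard each evaluation on $U$ as a trial (v) of weight $k$, which fails if it leads to a skip of type I. By Lemma~\ref{lem:lucky} with $\beta=1$, this has probability at most $\ee^{-k/5}$. There are at most $ND$ successes, so these skips cost $O(H+ND)=O(m\nu)$.

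Regard each pair that survives the first check as a trial (vi) of weight $k\tau$, which fails if it leads to a skip of type II. After a failure, more than $k/8$ blocks are positive and contain just one item of $U$. Each of them has at least $\theta-1>\tau/4$ items of $F$. So at least $k\tau/32$ items of $F$ lie in bins occupied by $U$. Given the values on $U$, the mean of this binomial number is at most $mk/(cN)\le k\tau/64$. A failure thus has probability at most $\ee^{-k\tau/192}$.

There are $O(\nu)$ successes, so the values $k\tau$ over all skips of type II sum to $O(m\nu)$. These skips therefore cost $O(m\nu)$, and their number is $O(m\nu/\tau)=O(N\nu)$. For large $D_0$, the skips of type II and the unskipped pairs together number less than $\gamma ND/2$. Hence $U$ becomes empty before the list of pairs ends.

\smallskip\noindent\textit{Step 5, $\theta=1$.} Expose the map on $F$, and let $G$ be the set of bins that $F$ misses. This is at least half of the bins. A lucky item $i\in U$ has $B\cap S\subseteq\{i\}$ and is resolved. By Lemma~\ref{lem:lucky}, at least $k/8$ items are lucky, except with probability $\ee^{-k/10}$.

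This is a trial (vii) of weight $k$. The successes number $O(\nu)$ and have total weight $O(m)$. So all these trials have total weight $O(m\nu)$, and for large $D_0$ the $Dm$ maps suffice. There are $O(m\nu)$ certifications. Each accepted one resolves an item, and each item is compared with a codeword at most once. The step therefore costs $O(m\nu)$.

\smallskip
Thus the run produces an output within $O(m\nu)$ steps. We choose $C_0$ larger than the implied constant.
\end{proof}

\section{Complexity of the proposed scheme}

\subsection{Number of tests and decoding time}

\begin{theorem}\label{thm:main}
Let $2\le u\le d\le n$. There is a randomized construction of a $t\times n$ measurement matrix $\cT$ with
\[
t=O\big(d^2\log n+du\log^3n\big)
\]
such that the following holds with probability at least $1-1/n$. For every set $S$ with $u\le|S|\le d$, a deterministic decoder recovers $S$ from the noiseless outcomes in time $O(|S|\log n)$, given random access to the outcomes and to the maps defining $\cT$. In particular, such a matrix exists, and $t=O(d^2\log n)$ if $u\le d/\log^2n$.
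\end{theorem}

\begin{proof}
We first count the tests of one instance. For a given seed and start there are $O(u)$ short arcs.
\begin{itemize}
\item T1 has $O(Dq\cdot u\nu)=O(mu\nu^2)$ tests.
\item T2 has $O(\nu D)$ maps, $O(q)$ blocks per map and $O(Du)$ tests per block. This gives $O(mu\nu^3)$ tests.
\item T3 has $O(\nu D)$ maps, $O(N_v)$ blocks per map and $O(Dw_vu)$ tests per block. Since $N_vw_v=q$, this gives $O(mu\nu^3)$ tests.
\item T4 has $O(DN_\tau\cdot N_\tau\cdot w_\tau^2)=O(m^2\nu)$ tests for each $\tau$. A direct instance has at most one $\tau$. A complemented instance has $O(\nu)$ of them and $m<4u$, which gives $O(mu\nu^2)$ tests.
\item T5 has $O(m^2\nu^2)=O(mu\nu^2)$ tests, again because $m<4u$.
\end{itemize}
Summing over the powers of two $m<2d$ gives the bound on $t$. The tests of each group are indexed by tuples of bounded length, so the position of an outcome can be computed in $O(1)$ steps.

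By Lemma~\ref{lem:props}, properties P1--P3 hold except with probability $1/(2n)$. An instance with parameter $m$ is right for at most $n^{m+1}$ sets $S$. By Lemma~\ref{lem:time}, the probability that P1--P3 hold but some right run is abandoned is at most
\[
\sum_{m\ge2}2\cdot n^{m+1}\cdot7\ee^{-10m\nu}\le\frac1{2n}.
\]
Outside these two events, every $S$ has a run with $m<2|S|$ that is not abandoned. By Lemma~\ref{lem:sound}, the first output of the decoder is $S$. The time limits of the runs up to that point form a geometric series with sum $O(|S|\nu)$.
\end{proof}

The decoding time cannot be improved by more than a constant factor when $s\le n^{1-\delta}$ for a fixed $\delta>0$. Indeed, for any design, a deterministic decoder that reads at most $r$ outcomes can return at most $2^r$ different sets. Some set of size $s$ therefore forces it to read at least $\log_2\binom ns\ge\delta s\log_2n$ outcomes.

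\subsection{A short description of the design}

The construction uses $O(t)$ maps, so its tables have $O(tn)$ entries, the same order as $\cT$ itself. They can be avoided at a cost in time.

\begin{cor}\label{cor:short}
Let $2\le u\le d\le n$. There is a matrix with the number of tests in Theorem~\ref{thm:main} and a description of $\poly(d,\log n)$ bits. From this description and random access to the noiseless outcomes, every $S$ with $u\le|S|\le d$ is recovered deterministically in time $|S|^2\poly(\log n)$.
\end{cor}

\begin{proof}
Each probability estimate in Lemmas~\ref{lem:props} and~\ref{lem:time} examines a map at no more than $4m$ points, and these points are chosen independently of that map. It is therefore enough that the maps be mutually independent and that each be $4m$-wise independent.

All ranges have power-of-two size. We may thus use random polynomials of degree less than $4m$ over a binary field whose elements have $O(\nu)$ bits, and truncate their values. Store the code $\phi_1,\dots,\phi_\ell$ by a generator matrix. Each table access is now replaced by a computation of $m\poly(\log n)$ steps.
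\end{proof}

\section{Conclusion}

For every threshold $u\ge2$, zero-error non-adaptive threshold group testing without gap or noise can be decoded in time $O(s\log n)$, given random access to the design and the outcomes. For $u\le d/\log^2n$, this is achieved with $O(d^2\log n)$ tests. We do not know whether the term $du\log^3n$ can be removed, or whether an explicit design can attain the same two bounds. Our certificates rely on exact outcomes, so a positive gap or erroneous tests would require further ideas.

\begin{thebibliography}{99}

\bibitem{dorfman} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.

\bibitem{damaschke} P. Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, 2006.

\bibitem{pr} E. Porat and A. Rothschild, ``Explicit non-adaptive combinatorial group testing schemes,'' in \emph{Proc. ICALP}, 2008.

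\bibitem{inr} P. Indyk, H. Q. Ngo, and A. Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. SODA}, 2010.

\bibitem{npr} H. Q. Ngo, E. Porat, and A. Rudra, ``Efficiently decodable error-correcting list disjunct matrices and applications,'' in \emph{Proc. ICALP}, 2011.

\bibitem{cn} M. Cheraghchi and V. Nakos, ``Combinatorial group testing and sparse recovery schemes with near-optimal decoding time,'' in \emph{Proc. FOCS}, 2020.

\bibitem{cheraghchi} M. Cheraghchi, ``Improved constructions for non-adaptive threshold group testing,'' \emph{Algorithmica}, vol. 67, 2013. arXiv:1002.2244.

\bibitem{dyachkov} A. D'yachkov, V. Rykov, C. Deppe, and V. Lebedev, ``Superimposed codes and threshold group testing,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013.

\bibitem{demarco} G. De Marco, T. Jurdzi\'nski, M. R\'o\.za\'nski, and G. Stachowiak, ``Subquadratic non-adaptive threshold group testing,'' in \emph{Proc. FCT}, 2017.

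\bibitem{chenfu} H.-B. Chen and H.-L. Fu, ``Nonadaptive algorithms for threshold group testing,'' \emph{Discrete Appl. Math.}, vol. 157, 2009.

\bibitem{bkce} T. V. Bui, M. Kuribayashi, M. Cheraghchi, and I. Echizen, ``Efficiently decodable non-adaptive threshold group testing,'' in \emph{Proc. ISIT}, 2018. arXiv:1712.07509.

\bibitem{bkce2} T. V. Bui, M. Kuribayashi, M. Cheraghchi, and I. Echizen, ``Improved encoding and decoding for non-adaptive threshold group testing,'' arXiv:1901.02283, 2019.

\bibitem{bcv} T. V. Bui, Y. M. Chee, and V. K. Vu, ``Efficient designs for threshold group testing without gap,'' arXiv:2405.05827, 2024.

\bibitem{chan} C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, and V. Saligrama, ``Stochastic threshold group testing,'' in \emph{Proc. ITW}, 2013.

\bibitem{reisizadeh} A. Reisizadeh, P. Abdalla, and R. Pedarsani, ``Sub-linear time stochastic threshold group testing via sparse-graph codes,'' in \emph{Proc. ITW}, 2018.

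\bibitem{hmr} R. van der Hofstad, N. M\"uller, and C. Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.

\bibitem{cojaoghlan} A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. M\"uller, C. Riddlesden, and O. Scheftelowitsch, ``Algorithms for threshold group testing,'' arXiv:2606.27127, 2026.

\bibitem{grotesque} S. Cai, M. Jahangoshahi, M. Bakshi, and S. Jaggi, ``GROTESQUE: noisy group testing (quick and efficient),'' in \emph{Proc. Allerton}, 2013.

\bibitem{knuth} D. E. Knuth, ``Efficient balanced codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.

\bibitem{ps} E. Price and J. Scarlett, ``A fast binary splitting approach to non-adaptive group testing,'' in \emph{Proc. RANDOM}, 2020.

\end{thebibliography}

\end{document}
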